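# Heavy Subspaces Made Private: SpaceSaving on Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of vectors can be highly concentrated without repeating a single item, because many updates may share a low-dimensional subspace. We show that SpaceSaving is a special case of a one-pass algorithm that finds such *heavy subspaces*, over any field and in any matroid. We then make the general algorithm $(\varepsilon,\delta)$-differentially private. On a stream of length $T$ it stores $O(kL)$ vectors, where $L=O(\log\frac{T}{\delta\beta})$, and after every update it publishes a subspace $F$ of dimension less than $k$. With probability $1-\beta$, every subspace $G$ has at most $\dim(G)\cdot(T/k+O(L/\varepsilon))$ of its updates outside $F$. Both terms are optimal, the second up to a constant factor when $\delta$ is polynomially small.

Second, we give the corresponding frequency oracle. The role of an item's frequency is played by a point's density in the principal partition of the data. In polynomial time, we release all densities at once with additive error $O(L/\varepsilon)$. This is the error of an ordinary private histogram, and it does not depend on the dimension.

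Finally, we determine the memory this oracle needs. In one pass, $O(kL/\alpha)$ stored items estimate every density $\rho$ to within $\alpha\rho+T/k+O(L/\varepsilon)$. For $\alpha\ge 1/k$ below a small constant, this memory is necessary up to logarithmic factors, even without privacy.

## 1 Introduction

For ordinary heavy hitters, the cost of differential privacy (DP) is well understood. Lebeda and Tětek [LT23] privatized Misra–Gries, and Holland [Hol25] privatized SpaceSaving [MAE05]. Both use $O(k)$ counters and have error $T/k+O(\log(1/\delta)/\varepsilon)$. This is the error forced by memory plus the error forced by privacy.

These algorithms detect only repetition. Data can also concentrate by satisfying linear relations, and then the natural heavy object is a subspace of dimension $s$ holding more than $sT/k$ updates. For $s=1$ these are heavy hitters. When $k$ is the ambient dimension, finding one is the robust subspace recovery problem of Hardt and Moitra [HM13].

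Holland identifies the release of *labels* as the central obstacle to privatizing a counter algorithm. For subspaces the obstacle is much larger. The data span exponentially many labels, one update belongs to many of them, and a label spanned by a few updates gives those updates away. Private linear algebra [KMM+25, MY26] can release one subspace that covers nearly all of a stored dataset. With enough outliers, however, that subspace is the whole space.

We show that the heavy hitter error bound nevertheless carries over to subspaces. The additive cost of privacy per dimension is that of releasing a single item.

### 1.1 Our contributions

- **Private heavy subspaces (Theorems 1 and 2).** We give a one-pass algorithm for every matroid, with error $\lfloor T/k\rfloor+O(L/\varepsilon)$ per unit of rank. It stores $O(kL)$ elements, runs in polynomial time, and is private under continual observation. It yields private one-pass robust subspace recovery at the Hardt–Moitra threshold, up to an additive $O(L/\varepsilon)$ inliers per dimension (Corollary 2).
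- **A private histogram for subspaces (Theorems 3 and 4).** We release the entire principal partition with additive error $O(L/\varepsilon)$, and give a one-pass version. Both results hold for every integer polymatroid. In particular, each user may contribute a whole subspace of any dimension.
- **Lower bounds (Theorems 5 and 6).** The error terms are optimal. Moreover, estimating densities to within $T/k$ takes $\widetilde\Omega(k^2)$ bits, although $k$ stored elements suffice for detection at that error. For ordinary items, $k$ counters solve both problems.

To our knowledge, these are the first private algorithms for the two general problems.

### 1.2 Algorithm overview

SpaceSaving increments a tracked item and otherwise evicts the item with the smallest counter. We view these as one rule: *among the tracked elements on which the new element depends, replace the one with the smallest counter.* This rule makes sense in any matroid. Discarding the updates that receive a small counter removes the background, and it maps neighboring streams to neighboring streams.

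The remaining updates must be turned into a label. In place of a noisy threshold, we run a cost-sharing auction. Sampled updates draw exponential bids and try to pay for the dimensions they span. The probability that a set can pay depends only on its total price, and that price falls by at most one when a redundant element joins. This gives a privacy bound with no dependence on the dimension.

For the frequency oracle, each update draws a level uniformly below its density. One additional update changes all these distributions by a constant in total. We can therefore run an auction in every band of levels for the privacy cost of a constant number of auctions.

### 1.3 Paper Outline

Section 2 defines the problems, and Section 3 reviews prior methods. Section 4 gives the private SpaceSaving algorithm, Section 5 the frequency oracle, and Section 6 the lower bounds. Appendix A credits further related work, and the other appendices contain deferred proofs.

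## 2 Preliminaries

### 2.1 Privacy

A stream $X=(x_1,\dots,x_T)$ has entries in $\mathcal U\cup\{\varnothing\}$, where $\varnothing$ is a blank and $T$ is public. As in [Hol25, Section 4], two streams are *neighboring* if one is obtained by blanking one entry of the other. Streams are fixed in advance.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in Z]\le e^\varepsilon\Pr[\mathcal M(X')\in Z]+\delta$ for all neighboring $X,X'$ and all events $Z$. Under continual observation, $\mathcal M(X)$ is the sequence of all $T$ releases.

Throughout, $\varepsilon\in(0,1]$, $\delta,\beta\in(0,1)$, and
$$L=\ln\frac{8(T+1)^2}{\delta\beta},\qquad \Lambda=2L .$$

**Lemma 1 ([BBG18]).** Keeping each update independently with probability $p$ and then running an $(\varepsilon',\delta)$-DP mechanism is $(\ln(1+p(e^{\varepsilon'}-1)),\,p\delta)$-DP.

### 2.2 Heavy Subspace Detection

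A *rank function* $r$ is an integer-valued, monotone, submodular function on the finite subsets of $\mathcal U$, with $r(\emptyset)=0$. It is a *matroid* if single elements have rank at most one. The closure of $A$ is $\mathrm{cl}(A)=\{x:r(A+x)=r(A)\}$, and such a set is a *flat* of rank $r(A)$. Contracting a flat $F$ gives the rank function $r_F(A)=r(A\cup F)-r(F)$.

| Updates | $r(A)$ | Flats |
|---|---|---|
| items | number of distinct items | sets of items |
| vectors | dimension of the span | subspaces |
| edges | size of a spanning forest | vertex partitions |
| subspaces (not a matroid) | dimension of the sum | subspaces |

Different occurrences of the same value count as different elements. Elements of rank zero are treated as blanks. A flat is always released in a canonical form, such as a reduced row echelon basis. Running times count rank evaluations, arithmetic operations and random draws.

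A finite set $A$ is *$\lambda$-dense* if
$$|A\setminus B|\ \ge\ \lambda\,(r(A)-r(B))\qquad\text{for all }B\subseteq A .$$
That is, each unit of rank costs at least $\lambda$ deletions to destroy. For a weighted set, total weight replaces size. The *density* of $x$ in a dataset $S$ is
$$\rho_S(x)=\max\{\lambda : x\in \mathrm{cl}(A)\text{ for some $\lambda$-dense }A\subseteq S\},$$
and it is zero if $x\notin\mathrm{cl}(S)$. For items, density is exactly frequency. For vectors, a point can have high density without ever occurring.

The level sets of $\rho_S$ form the classical *principal partition* [Fuj80], which is computable in polynomial time by submodular minimization. The next two lemmas are standard in substance, and Appendix B proves them.

**Lemma 2.** Let $\lambda>0$.

- (a) $S$ has a largest $\lambda$-dense subset $A_\lambda$, which maximizes $|A|-\lambda r(A)$. Its closure is $H_\lambda=\{x:\rho_S(x)\ge\lambda\}$, and $A_\lambda=S\cap H_\lambda$.
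- (b) Every $B\subseteq S\setminus A_\lambda$ has $|B|\le\lambda\, r_{H_\lambda}(B)\le\lambda\, r(B)$.
- (c) Enlarging $S$ decreases no density. If $A$ is $\lambda$-dense for $r$ and $F$ is a flat, then $A\setminus F$ is $\lambda$-dense for $r_F$.
- (d) $\sum_{y\in A_\lambda}1/\rho_S(y)=r(A_\lambda)$. Consequently,
$$\sum_{y\in S}\frac1{\rho_S(y)}=r(S),\qquad \sum_{y\in S}\Big(1-\frac{\lambda}{\rho_S(y)}\Big)_+=\max_{A\subseteq S}\big(|A|-\lambda r(A)\big).$$

**Lemma 3 (Sampling).** Let $0<\eta\le1$ and $\eta^2q\lambda\ge10L$. Each of the following holds except with probability $2e^{-L}$.

- (a) Let $\eta<1$, and let $A$ be $\lambda$-dense with weights $w$, where $|A|\le T$. Take $Z_y$ copies of each $y\in A$, where the $Z_y$ are independent Bernoulli or Poisson variables of mean $qw(y)$. The resulting set has closure $\mathrm{cl}(A)$ and is $(1-\eta)q\lambda$-dense.
- (b) Let $|S|\le T$, and let $S'$ keep each element independently with probability $q$. Every $x$ with $\rho_S(x)\le\lambda$ has $\rho_{S'}(x)\le(1+\eta)q\lambda$.

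We study two problems.

1. *Heavy subspace detection with error $E$:* return a flat $F$ with $r(F)<k$ such that, for every flat $G$, at most $E\cdot r(G)$ updates lie in $G\setminus F$.
2. *Density estimation:* return a function that approximates $\rho_X(x)$ for all $x$ of positive rank.

For items, the first problem asks for fewer than $k$ labels that include every item of frequency above $E$. The second is frequency estimation.

## 3 Prior Methods

### 3.1 Counter Methods

The analyses in [LT23, Hol25] enumerate the ways in which two tables can differ on neighboring streams. Only a constant number of labels differ, and their counters are close to the minimum. A noisy threshold then suppresses them.

This works because a large counter certifies that its own label occurs many times. For subspaces, a tracked vector can have a large counter and occur only once. Its counter reflects the other vectors in the same subspace, so it cannot be released by itself.

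### 3.2 Private Spans

Kaplan, Mansour, Moran, Stemmer and Tur [KMM+25] repeatedly peel a greedy basis from a dataset in dimension $d$. They prove that this process is stable and note that it applies to any matroid. Releasing a subspace spanned by many of the bases covers all but $O(d^2\log(d/\delta)/\varepsilon)$ points. Moran and Yan [MY26] obtain a loss nearly linear in $d$. Both results release a single subspace from a stored dataset.

Section 4.1 shows that SpaceSaving is an implementation of the same peeling with $k$ counters. Lemma 5 is the stability observation of [KMM+25], with a shorter proof.

## 4 Differentially Private SpaceSaving on Matroids

In this section $r$ is a matroid. The table $\mathcal T$ is an independent set of at most $k$ elements, initially empty, and each element has a counter.

**Algorithm 1: $\mathsf{Update}(x)$**

1. If $x\in\mathrm{cl}(\mathcal T)$, let $J$ be the minimal subset of $\mathcal T$ with $x\in\mathrm{cl}(J)$.
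2. Otherwise, if $|\mathcal T|=k$, let $J=\mathcal T$.
3. Otherwise, insert $x$ with counter $1$ and return $1$.
4. Choose $y\in J$ with the smallest counter $c$. Replace $y$ by $x$, give $x$ the counter $c+1$, and return $c+1$.

For items this is SpaceSaving, since a tracked item has $J=\{x\}$. Ties may be broken arbitrarily.

### 4.1 SpaceSaving on Neighboring Streams

In this subsection, closures refer to the truncated matroid $\bar r=\min\{r,k\}$, in which $J+x$ is a circuit. Let $R(X)$ be the stream obtained by blanking every update that is outside the closure of the earlier updates. Thus $R$ removes the greedy basis. Let $V_j$ be the closure of the tracked elements with counter at least $j$.

**Lemma 4.** For every $j\ge0$, the updates on which Algorithm 1 returns more than $j$ are the entries of $R^j(X)$. At all times, $V_{j+1}$ is the closure of those entries seen so far.

*Proof.* Assume both claims before $x$ arrives, and put $c=0$ if step 3 is used. Since $\mathcal T$ is independent, $x\in V_j$ exactly when $j\le c$. So $x$ survives exactly $c$ applications of $R$, which proves the first claim.

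For the second claim, we must show that $V_{c+1}$ becomes $\mathrm{cl}(V_{c+1}+x)$ and that no other $V_j$ changes. For $j\le c$, the generating set of $V_j$ contains $J$. Exchanging $y$ for $x$ along the circuit $J+x$ preserves its closure and its independence. For $j=c+1$, the generating set gains $x$ and loses nothing. For larger $j$ it is untouched. ∎

**Lemma 5.** If $X'$ is $X$ with at most one entry blanked, then $R(X')$ is $R(X)$ with at most one entry blanked.

*Proof.* Closure is monotone, so every survivor in $X'$ also survives in $X$. The number of survivors is the number of non-blank entries minus their rank. It is therefore at most one larger for $X$ than for $X'$. ∎

**Corollary 1.** Let $\lambda=\lfloor T/k\rfloor$, and let $Y$ retain the updates on which Algorithm 1 returns more than $\lambda$.

1. Neighboring inputs give equal or neighboring streams $Y$.
2. $r(Y)<k$.
3. For every flat $G$ of $r$, at most $\lambda\, r(G)$ updates in $G$ are missing from $Y$.

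*Proof.* By Lemma 4, $Y=R^\lambda(X)$, so Lemma 5 gives (1). The counters sum to at most $T$, so fewer than $k$ of them exceed $\lambda$. Hence $\bar r(Y)<k$, which gives (2). The missing updates form $\lambda$ independent sets, and each has at most $r(G)$ elements in $G$. ∎

Without privacy, $V_{\lambda+1}$ therefore solves detection with error $\lfloor T/k\rfloor$, deterministically and with $k$ stored elements.

### 4.2 Privacy

We cannot release $V_{\lambda+1}$, because it may be spanned by a single update. Instead we apply a Moulin mechanism [MS01] with random bids. For $y\in A$, define the *price*
$$p_A(y)=\Big(\frac{\Lambda}{\rho_A(y)}-1\Big)_+ .$$

**Algorithm 2: $\mathsf{Auction}(S,r)$**

1. Draw independent bids $\theta_y\sim\mathrm{Exp}(1)$ for $y\in S$. Set $A\gets S$.
2. While some $y\in A$ has $\theta_y<p_A(y)$, remove $y$ from $A$.
3. Return the *winners* $W=A$.

Call $A$ *affordable* if $\theta_y\ge p_A(y)$ for all $y\in A$. By Lemma 2(c), prices can only fall as $A$ grows. Hence step 2 never removes a member of an affordable set, and $W$ is the largest affordable set. A $\Lambda$-dense set has zero prices, so
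$$\text{every $\Lambda$-dense subset of $S$ is contained in $W$.}\tag{1}$$

The next lemma takes the place of the suppression of unstable labels. It holds for every rank function.

**Lemma 6 (One more bidder).** Let $W$ and $W^+$ be the winners on $S$ and on $S+x$. Say that $x$ is *exposed* if $x\in W^+$ and $x\notin\mathrm{cl}(W^+-x)$. Then $x$ is exposed with probability at most $e^{1-\Lambda}$, and for every flat $G$,
$$\Pr[\mathrm{cl}(W^+)=G,\ x\text{ not exposed}]\ \le\ \begin{cases}\Pr[\mathrm{cl}(W)=G]&\text{if }x\notin G,\\[2pt] 4\Pr[\mathrm{cl}(W)=G]&\text{if }x\in G.\end{cases}$$

*Proof.* Let $D(A)=\sum_{y\in A}p_A(y)$. Then $A$ is affordable with probability exactly $e^{-D(A)}$. By the identity $u_+=u+(-u)_+$ and Lemma 2(d),
$$D(A)=\Lambda r(A)-|A|+\max_{B\subseteq A}\big(|B|-\Lambda r(B)\big).$$
The last term is monotone in $A$, so
$$D(A+x)-D(A)\ \ge\ \Lambda\big(r(A+x)-r(A)\big)-1.\tag{2}$$

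Fix $A\subseteq S$. Let $N$ be the event that no nonempty $B\subseteq S\setminus A$ satisfies $\theta_y\ge p_{A\cup B}(y)$ for all $y\in B$. Define $N^+$ in the same way with the prices $p_{A\cup B+x}$. These prices are no higher, so $N^+\subseteq N$.

If $A$ is affordable, its members can also pay in every superset. Therefore $W=A$ exactly when $A$ is affordable and $N$ holds. The two events depend on disjoint sets of bids. The same reasoning applies to $A+x$, and so
$$\Pr[W=A]=e^{-D(A)}\Pr[N],\qquad \Pr[W^+=A+x]=e^{-D(A+x)}\Pr[N^+].$$
Together with (2), this gives
$$\Pr[W^+=A+x]\ \le\ e^{\,1-\Lambda(r(A+x)-r(A))}\,\Pr[W=A].\tag{3}$$
Also, when the two auctions share their bids, $W^+=A$ implies $W=A$. Thus
$$\Pr[W^+=A]\le\Pr[W=A].\tag{4}$$

Summing (3) over the sets $A$ with $x\notin\mathrm{cl}(A)$ bounds the probability of exposure. An unexposed outcome with closure $G$ has the form $A$ or $A+x$, where $\mathrm{cl}(A)=G$, and the second form requires $x\in G$. Summing (3) and (4) over these $A$, and using $1+e<4$, completes the proof. ∎

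**Algorithm 3: Private SpaceSaving on a matroid**

Set $\lambda=\lfloor T/k\rfloor$, $q=\varepsilon/3$, $F_0=\mathrm{cl}(\emptyset)$ and $B=\emptyset$. For $t=1,\dots,T$:

1. If $x_t\ne\varnothing$ and $\mathsf{Update}(x_t)>\lambda$, add $x_t$ to the buffer $B$ with probability $q$.
2. Let $W_t\gets\mathsf{Auction}(B,r_{F_{t-1}})$, with fresh bids.
3. Publish $F_t=\mathrm{cl}(F_{t-1}\cup W_t)$, and set $B\gets B\setminus F_t$.

**Theorem 1.** The sequence $(F_1,\dots,F_T)$ published by Algorithm 3 is $(\varepsilon,\delta)$-DP.

*Proof.* The output depends on the input only through $Y$. By Corollary 1, it suffices to compare two streams $Y$ and $Y^+$, where $Y^+$ has one extra update $x$.

Fix the sampling decisions for all other updates, and suppose that $x$ is sampled. The bidders in round $t$ are exactly the updates sampled so far that lie outside $F_{t-1}$. Each run is therefore a Markov chain on flats.

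The two chains have identical transitions before $x$ arrives, and also from any flat containing $x$. Lemma 6, applied to $r_{F_{t-1}}$, compares all other transitions. The flats only grow, so a trajectory has at most one step from a flat without $x$ to a flat with $x$. Hence the factor $4$ is paid at most once along any trajectory.

The probability that $x$ is ever exposed is at most $Te^{1-\Lambda}\le\delta$. Now average over the other sampling decisions. Let $P$ be the output law on $Y$, and let $Q$ be the law on $Y^+$ given that $x$ is sampled. We have shown that
$$Q(Z)\le4P(Z)+\delta\qquad\text{for every event }Z.$$
The law on $Y^+$ is $P^+=(1-q)P+qQ$. Therefore
$$P^+(Z)\le(1+3q)P(Z)+\delta\le e^\varepsilon P(Z)+\delta,\qquad P(Z)\le\frac{P^+(Z)}{1-q}\le e^\varepsilon P^+(Z).\qquad∎$$

### 4.3 Performance and Utility

**Theorem 2.** Let $\kappa=\min\{k,r(X)\}$ and $\tau=120L/\varepsilon$. Algorithm 3 stores $O(\kappa L)$ elements and takes $\mathrm{poly}(\kappa L)$ time per update. Every $F_t$ is spanned by updates and has rank less than $k$. With probability at least $1-\beta/2$, for all times $t$ and all flats $G$,
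$$\#\{i\le t: x_i\in G\setminus F_t\}\ \le\ r(G)\,\big(\lfloor T/k\rfloor+\tau\big).$$

The proof is in Appendix C. For items, the buffer holds fewer than $k$ distinct values and fits in $O(k)$ words. At the other extreme, $k=T+1$ switches the filter off. The algorithm then maintains online a subspace that misses only $O(r(X)L/\varepsilon)$ updates.

The coefficient of $T/k$ is exactly one. This matters when $k$ is the ambient dimension, where it gives the inlier threshold $sT/d$ of the offline, non-private algorithm in [HM13].

**Corollary 2 (Robust subspace recovery).** Consider $T$ vectors in a $d$-dimensional space over any field. Call a vector an *inlier* if it lies in an unknown subspace $G^*$ of dimension $s$, where $1\le s<d$. Assume, as in [HM13], that every dependent set of at most $d$ updates contains more than $s$ inliers. If there are more than $s(T/d+\tau)$ inliers, then Algorithm 3 with $k=d$ returns $F_T=G^*$ with probability at least $1-\beta$.

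The assumption is used only for utility, and the algorithm does not need to know $s$.

## 5 A Frequency Oracle for Subspaces

In this section $r$ is any rank function.

### 5.1 Overview

An oracle for $\rho_X$ amounts to the whole chain of flats $H_\lambda$. Releasing each flat separately would cost privacy for every one of about $T/\tau$ levels. We avoid this by dividing each update among the levels below its own density.

**Algorithm 4: Private density oracle**

Set $q=\varepsilon/7$ and $\tau=280L/\varepsilon$.

1. Compute $\rho_X(y)$ for every update $y$.
2. Independently make $\mathrm{Poisson}(q)$ copies of each $y$. Give each copy an independent uniform level in $[0,\rho_X(y))$.
3. For $0\le j\le T/\tau$, let $S_j$ be the copies with level in $[j\tau,(j+1)\tau)$. Release $F_j=\mathrm{cl}(\mathsf{Auction}(S_j,r))$.
4. Answer a query $x$ with $\hat\rho(x)=\tau\cdot\max\{j:x\in F_j\}$, or with $0$ if there is no such $j$.

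Let $w_j(y)$ be the probability that a copy of $y$ falls in band $j$. The numbers of copies of the updates in the bands are independent Poisson variables with means $qw_j(y)$.

### 5.2 Privacy

One update can change the density of every other update. The next lemma bounds the total effect.

**Lemma 7.** Let $w$ and $w'$ be the weight arrays of $X$ and $X+x$, with $w_j(x)=0$. Then $\|(w'-w)_+\|_1\le2$ and $\|(w-w')_+\|_1\le1$.

*Proof.* Write $\rho\le\rho'$ for the two density functions. By Lemma 2(d),
$$\sum_{y\in X}\Big(\frac1{\rho(y)}-\frac1{\rho'(y)}\Big)=r(X)-r(X+x)+\frac1{\rho'(x)}\le\frac1{\rho'(x)}.$$
If $\rho'(y)>\rho'(x)$, a dense set witnessing $\rho'(y)$ cannot contain $x$, and so $\rho(y)=\rho'(y)$. Every nonzero term of the sum therefore has $\rho(y)\le\rho'(x)$. Multiplying each term by $\rho(y)$ gives
$$\sum_{y\in X}\Big(1-\frac{\rho(y)}{\rho'(y)}\Big)\le1.$$
The summand is the total variation distance between the two level distributions of $y$. So the old updates gain at most one unit of weight in total, and lose at most one. The new update contributes one more unit. ∎

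**Theorem 3.** Algorithm 4 is $(\varepsilon,\delta)$-DP and runs in expected polynomial time. With probability at least $1-\beta/2$, we have $H_{(j+1)\tau}\subseteq F_j\subseteq H_{j\tau}$ for every $j$, where $H_0=\mathcal U$. In that event, for all $x$ of positive rank,
$$\rho_X(x)-\frac{560L}{\varepsilon}\ \le\ \hat\rho(x)\ \le\ \rho_X(x).$$

*Proof.* The auctions are independent. By Lemma 6, adding one copy to one band changes an output probability $P$ to at most $4P+\delta$. Adding $n$ copies changes it to at most $4^nP+\delta(4^n-1)/3$.

Let $P_v$ be the output law for a weight array $v$, and let $u\ge0$ have total weight $a\le2$. A sample for $v+u$ is a sample for $v$ plus $n\sim\mathrm{Poisson}(qa)$ independent further copies. Since $\mathbb E[4^n]=e^{3qa}\le e$ and $\Pr[n=0]=e^{-qa}$,
$$P_{v+u}(Z)\le e^{3qa}P_v(Z)+\delta,\qquad P_v(Z)\le e^{qa}P_{v+u}(Z).$$
Apply these bounds with $v=\min\{w,w'\}$. Lemma 7 gives
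$$P_{w'}(Z)\le e^{7q}P_w(Z)+\delta,\qquad P_w(Z)\le e^{5q}P_{w'}(Z)+\delta,$$
which proves privacy.

Every element of $S_j$ has density above $j\tau$, so $F_j\subseteq H_{j\tau}$. For the other inclusion, let $A=A_{(j+1)\tau}$. On $A$ we have $w_j(y)=\tau/\rho_X(y)$, so $w_j(A)=\tau r(A)$ by Lemma 2(d). For $B\subseteq A$, Lemma 2(c,d) gives
$$w_j(B)\le\tau\sum_{y\in B}1/\rho_B(y)=\tau r(B).$$
Hence $A$ is $\tau$-dense under the weights $w_j$.

Since $q\tau=40L$, Lemma 3(a) applies with $\eta=1/2$. The copies of $A$ in $S_j$ span $H_{(j+1)\tau}$ and are $20L$-dense, so they all win by (1). At most $T$ of the sets $A$ are nonempty, so the failure probability is at most $2Te^{-L}\le\beta/2$. The inclusions imply $\rho_X-2\tau\le\hat\rho\le\rho_X$. ∎

### 5.3 Performance and Utility

Algorithm 4 reads the whole dataset. Running it on a sample gives a streaming oracle with the same noise term, up to a constant factor. The proof is in Appendix C.

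**Theorem 4.** For $k\ge1$ and $\alpha\in(0,1]$, there is a one-pass $(\varepsilon,\delta)$-DP algorithm that stores $O(kL/\alpha)$ elements in expectation and runs in expected polynomial time. With probability at least $1-\beta$, its output satisfies
$$|\hat\rho(x)-\rho_X(x)|\ \le\ \alpha\rho_X(x)+\frac Tk+O\Big(\frac L\varepsilon\Big)$$
for all $x$ of positive rank.

Since densities are at most $T$, taking $\alpha=1/k$ gives purely additive error $2T/k+O(L/\varepsilon)$ with $O(k^2L)$ elements.

## 6 Lower Bounds

Items are a special case of vectors, by mapping each item to its own coordinate vector. The known arguments for items [BKMT03, BV19] therefore show that our error terms are needed.

**Theorem 5.** Consider items from a universe of size at least $k/\delta$.

- (a) Every detection algorithm has error at least $\lfloor T/k\rfloor$ on some stream.
- (b) Suppose $c=\min\{T,\lfloor\varepsilon^{-1}\ln\frac{\varepsilon}{4\delta}\rfloor\}\ge1$. On some stream, with probability at least $1/2$, any $(\varepsilon,\delta)$-DP detection algorithm has error at least $c$. The same holds for density estimation, with error $c/2$.

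*Proof.* For (a), stream $k$ items $\lfloor T/k\rfloor$ times each. One of them is not returned.

For (b), let $Z_a$ be the event that item $a$ is returned. For estimation, let it be the event that $a$ is the only item with estimate above $c/2$. On the blank stream these probabilities sum to at most $k$, so some $Z_a$ has probability at most $\delta$. On $c$ copies of $a$, group privacy gives $\Pr[Z_a]\le e^{\varepsilon c}(\delta+\delta/\varepsilon)\le1/2$. ∎

When $\delta\le\min\{\beta,T^{-2}\}$ and $T$ is large, $c=\Omega(\min\{T,L/\varepsilon\})$. So Theorems 2 and 3 have optimal error up to a constant factor.

The next theorem shows that the memory in Theorem 4 is nearly optimal. It also shows that no algorithm with the memory of Algorithm 3 can report densities to within $T/k$.

**Theorem 6.** Suppose $h=\min\{k,1/\alpha\}$ exceeds a sufficiently large constant. There is a matroid of vectors over $\mathbb F_2$, whose elements have $O(\log k)$-bit names, such that the following holds for arbitrarily large $T$. Any one-pass algorithm, private or not, that estimates each fixed $\rho_X(x)$ to within $\alpha\rho_X(x)+2T/k$ with probability $9/10$ uses $\Omega(kh/\log^4h)$ bits.

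The proof is in Appendix D.

## 7 Conclusion

The error bound for private heavy hitters extends from items to subspaces and to all matroids. SpaceSaving supplies a stable filter, and an auction with exponential bids releases the labels. The whole principal partition can be published with the noise of a single histogram.

Our results concern exact dependence and a known stream length. The continual threshold is $T/k$ throughout, not $t/k$ at time $t$, and updates take polynomial time. We leave open whether the factor $L$ in the memory of Theorem 2 is necessary.

## A Related Work

Singhal and Steinke [SS21] privately recover a subspace when the outliers are a small constant fraction of the data. Their noise term is independent of the subspace dimension, but their algorithm is offline and scores the subspaces spanned by the data. Corollary 2 takes one pass and polynomial time, and it allows the inliers to be a small minority.

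Several of our ingredients have earlier sources.

- The shares $1/\rho_A(y)$ are the egalitarian solution of Dutta and Ray [DR89], which is Fujishige's lexicographically optimal base [Fuj80].
- Peeling to a largest feasible subset appears in private covariance estimation [BHS23] and, with noisy thresholds, in private core decomposition [DHL+25].
- Charging an element only when it is covered comes from private set cover [GLM+10].
- Subsampling is used to turn one-sided bounds into DP in [GKK+24].
- Lemma 3 follows Karger's contraction argument [Kar98], which Quanrud extended to submodular functions [Qua24].

## B Deferred Proofs for Section 2

### B.1 Proof of Lemma 2

The function $g(A)=|A|-\lambda r(A)$ is supermodular. A set $A$ is $\lambda$-dense exactly when $g(A)\ge g(B)$ for all $B\subseteq A$. In particular, every maximizer $A^*$ is $\lambda$-dense. For any $\lambda$-dense $A$,
$$g(A\cup A^*)\ge g(A^*)+g(A)-g(A\cap A^*)\ge g(A^*).$$
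So a maximizer of greatest size contains every $\lambda$-dense set. It also contains every element of $S$ in its closure, since adding one would increase $g$. Being dense is preserved when $\lambda$ decreases, and (a) follows. The inequality $g(A_\lambda\cup B)\le g(A_\lambda)$ is (b).

The first part of (c) is immediate. For the second, let $B\subseteq A\setminus F$. Density of $A$ and submodularity give
$$|(A\setminus F)\setminus B|\ge\lambda\big(r(A)-r(B\cup(A\cap F))\big)\ge\lambda\big(r(A\cup F)-r(B\cup F)\big).$$

For (d), let $\mu_1>\mu_2>\cdots$ be the distinct densities of the elements of $S$. Put $\mu_0=\infty$ and $A_{\mu_0}=\emptyset$. The set $A_{\mu_{i-1}}$ is a maximizer for every $\lambda$ slightly above $\mu_i$, and by continuity also at $\mu_i$. Since $A_{\mu_i}$ is a maximizer there too,
$$|A_{\mu_i}\setminus A_{\mu_{i-1}}|=\mu_i\big(r(A_{\mu_i})-r(A_{\mu_{i-1}})\big).$$
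Divide by $\mu_i$ and sum over the $i$ with $\mu_i\ge\lambda$. Taking $\lambda$ small gives the first consequence, and (a) gives the second. ∎

### B.2 Proof of Lemma 3

(a) Call $B\subseteq A$ *closed* if $B=A\cap\mathrm{cl}(B)$. We first show that, for each integer $a\ge1$, at most $(T+1)^{2a}$ closed sets have $w(A\setminus B)\le a\lambda$.

Start with $I=\emptyset$. While $j=r(A)-r(I)$ exceeds $a$, add an element of $A\setminus\mathrm{cl}(I)$, chosen with probability proportional to its weight. The available weight is at least $j\lambda$. So, for a fixed such $B$, each choice lies in $B$ with conditional probability at least $1-a/j$. There are at most $T$ steps, and their values of $j$ are distinct. Hence the final set $I$ is contained in $B$ with probability at least
$$\prod_{j=a+1}^{a+T}\Big(1-\frac aj\Big)=\binom{T+a}{a}^{-1}\ge(T+1)^{-a}.$$
A closed set containing $I$ is generated by $I$ and at most $a$ further elements. So $I$ lies in at most $(T+1)^a$ closed sets, and the count follows.

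Every proper closed set has $w(A\setminus B)\in[a\lambda,(a+1)\lambda)$ for some integer $a\ge1$. There are at most $(T+1)^{4a}$ sets in this range. For each, the Chernoff bound gives
$$\Pr\big[Z(A\setminus B)<(1-\eta)qw(A\setminus B)\big]\le e^{-\eta^2qa\lambda/2}\le e^{-5aL}.$$
The total failure probability is at most $\sum_{a\ge1}e^{-aL}\le2e^{-L}$.

If there is no failure, the sample lies in no proper closed set, so it spans $A$. For any subset $B'$ of the sample, apply the bound to $B=A\cap\mathrm{cl}(B')$. At least $(1-\eta)q\lambda\,(r(A)-r(B'))$ sampled elements lie outside $B'$, as required.

(b) Let $H=\{x:\rho_S(x)>\lambda\}$. This equals $H_{\lambda'}$ for all $\lambda'$ slightly above $\lambda$. By Lemma 2(b), every $B\subseteq S\setminus H$ has $|B|\le\lambda r_H(B)$.

At most $(T+1)^a$ flats of $r_H$ of rank $a$ are spanned by elements of $S$. Each holds at most $a\lambda$ elements of $S\setminus H$. By the Chernoff bound, more than $(1+\eta)qa\lambda$ of them are sampled with probability at most $e^{-10aL/3}$. So, except with probability $2e^{-L}$, every $B\subseteq S'\setminus H$ has $|B|\le(1+\eta)q\lambda\, r_H(B)$.

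Now let $A\subseteq S'$ be $\mu$-dense with $\mu>(1+\eta)q\lambda$. Lemma 2(c) gives $|A\setminus H|\ge\mu\, r_H(A\setminus H)$, which forces $A\subseteq H$. Thus no point outside $H$ has density above $(1+\eta)q\lambda$ in $S'$. ∎

## C Deferred Proofs for Sections 4 and 5

### C.1 Proof of Theorem 2

Each $F_t$ is spanned by entries of $Y$, so it has rank less than $k$ by Corollary 1. By (1), the largest $\Lambda$-dense subset of the buffer wins every auction. By Lemma 2(b), at most $\Lambda\kappa$ elements remain. The table and a basis of $F_t$ each have at most $\kappa$ elements. An auction computes at most $|B|+1$ principal partitions, which gives the running time.

Let $Y_t$ be the prefix of $Y$ at time $t$, and let $A$ be its largest $\tau$-dense subset. Since $q\tau=40L$, Lemma 3(a) with $\eta=1/2$ shows that the sampled part of $A$ spans $A$ and is $20L$-dense. This holds for all $t$, except with probability $2Te^{-L}\le\beta/2$.

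The sampled elements of $A$ outside $F_{t-1}$ are in the buffer. By Lemma 2(c), they are $\Lambda$-dense for $r_{F_{t-1}}$, so they win. Hence $A\subseteq F_t$.

By Lemma 2(b), at most $\tau r(G)$ entries of $Y_t$ lie in $G\setminus F_t$. By Corollary 1, at most $\lfloor T/k\rfloor\, r(G)$ other updates lie in $G$. ∎

### C.2 Proof of Corollary 2

Suppose a winner $y\in W_t$ is outside $\mathrm{cl}(F_{t-1}\cup(W_t-y))$. Then its density in $W_t$ under $r_{F_{t-1}}$ is one, so it bid at least $\Lambda-1$. There are at most $T^2$ bids. Such a winner therefore exists with probability at most $T^2e^{1-\Lambda}\le\beta/2$.

Otherwise, every winner lies in a circuit of the set of all winners. That set has rank less than $d$, so the circuit has at most $d$ elements. By assumption it contains $s+1$ inliers. These are already dependent, so they are the whole circuit, and they span $G^*$.

Thus $F_T$ is either $\{0\}$ or $G^*$. Theorem 2 with $G=G^*$ excludes $\{0\}$, except with probability $\beta/2$. ∎

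### C.3 Proof of Theorem 4

Keep each update with probability $p=\min\{1,\,590kL/(\alpha T)\}$. Run Algorithm 4 on the sample $S$ with privacy parameter $\varepsilon'=\min\{1,\varepsilon/(2p)\}$, and divide its answers by $p$. Since $p(e^{\varepsilon'}-1)\le2p\varepsilon'\le\varepsilon$, Lemma 1 gives privacy. If $p=1$, Theorem 3 gives the error bound, so assume $p<1$.

Put $\ell=10L$, and fix a value $\rho=\rho_X(x)$. If $p\rho>\ell$, apply Lemma 3(a) to $A_\rho$ with $\eta=\sqrt{\ell/(p\rho)}$. This gives $\rho_S(x)\ge p\rho-\sqrt{\ell p\rho}$, a bound that is trivial when $p\rho\le\ell$.

Next apply Lemma 3(b) with $\lambda=\max\{\rho,\ell/p\}$ and $\eta=\sqrt{\ell/(p\lambda)}$. This gives $\rho_S(x)\le p\rho+\sqrt{\ell p\rho}+2\ell$.

Each application covers all $x$ of density $\rho$, and there are at most $T+1$ values of $\rho$. So, except with probability $4(T+1)e^{-L}\le\beta/2$, all $x$ satisfy
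$$|\rho_S(x)/p-\rho_X(x)|\le\alpha\rho_X(x)+\frac{30L}{\alpha p}.$$
Except with a further probability $\beta/2$, Theorem 3 adds an error of at most
$$\frac{560L}{p\varepsilon'}\le\frac{560L}{p}+\frac{1120L}{\varepsilon}.$$
The terms involving $p$ sum to at most $590L/(\alpha p)=T/k$. ∎

## D Deferred Proof for Section 6

*Proof of Theorem 6.* We reduce from the Index problem [KNR99]. Alice holds $n$ uniform bits and sends one message to Bob, who holds a uniform index. Recovering the indexed bit with probability $4/5$ requires $\Omega(n)$ bits. We encode Alice's bits as Fourier coefficients, a standard device in sketching lower bounds.

*Parameters.* For an integer $m$, put $N=2^m$ and $K=\lceil\sqrt{2N\ln(20N)}\rceil$. Choose the largest $m$ with $48m^2K\le h$, so that $m\ge4$. Let $b=\lfloor k/(16mK)\rfloor$, so that $b\ge2m$. The matroid is the direct sum of $b$ blocks. Each block consists of the vectors $(1,v)$ for $v\in\mathbb F_2^m$.

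*Alice.* For each block she holds signs $z_u\in\{\pm1\}$, indexed by the nonzero $u\in\mathbb F_2^m$. She inserts $(1,v)$ with multiplicity
$$a_v=K+\sum_{u\ne0}z_u(-1)^{u\cdot v}.$$
If some $a_v$ is outside $[0,2K]$, the block is *bad*, and she uses $a_v=K$ throughout it. By Hoeffding's inequality, a block is bad with probability at most $1/10$. Every block receives $NK$ updates. She then sends the memory state to Bob.

*Bob.* He wants $z_u$ in some block, which we assume is not bad. Let $G=\{(1,v):u\cdot v=0\}$ in that block, a flat of rank $m$. He inserts each point of $G$ another $4mK$ times. The stream now has length $T=(b+2m)NK$, and $G$ holds $m\mu$ updates, where
$$\mu=\frac{N(4mK+K+z_u)}{2m}\in[2NK,\,3NK].$$

*Every point of $G$ has density exactly $\mu$.* A flat of rank $j$ inside $G$, with $1\le j<m$, has $2^{j-1}$ points. Multiplicities in $G$ differ by a factor of at most $3/2$. So this flat holds at most $\frac32\,2^{j-m}m\mu\le j\mu$ updates. The last inequality holds at $j=1$ and $j=m-1$ because $m\ge4$, and between them by convexity. Hence the updates in $G$ are $\mu$-dense.

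A flat of rank $j$ in this block that is not inside $G$ meets $G$ in rank at most $j-1$. It therefore holds at most $(j-1)\mu+NK\le j\mu$ updates. It follows that a $\mu'$-dense set with $\mu'>\mu$ has no element in this block, which proves the claim.

*Decoding.* The two possible values of $\mu$ differ by $N/m$. The permitted error is
$$\alpha\mu+\frac{2T}{k}\le\frac{N}{8m}+\frac{N}{4m}<\frac{N}{2m}.$$
So Bob recovers $z_u$ with probability at least $4/5$. Repeating every update the same number of times scales $T$ and all densities equally, so $T$ can be made arbitrarily large.

Finally, $K=\Theta(\sqrt{Nm})$ and $h=\Theta(m^2K)$. The memory is therefore $\Omega(b(N-1))=\Omega(kh/\log^4h)$ bits. ∎
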